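\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On exact Wishart laws for robust PCA\\ at a fixed sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust scatter estimators are often analyzed through their Gaussian-Core Wishart Equivalent, a Wishart matrix built from unobservable data. We ask whether a matrix with exactly such a law, up to scale, can be computed from a fixed number $n$ of elliptical observations. The answer depends on whether the data are real or complex. For real heavy-tailed data it is negative at every sample size, except for one degree of freedom. Even the law of the leading eigenvector cannot be reproduced. For complex data it is positive: in every dimension $p$ we construct a distribution-free, affine equivariant estimator which, up to scale, is exactly Wishart with $m$ degrees of freedom whenever $n\ge C_pm$. Conversely, $n\ge 2m-1$ is necessary, even for Student's distribution with known degrees of freedom. Exactness thus costs asymptotically at least half of the sample, much more than Fisher information suggests. The bound $2m-1$ is attained when the eigenvectors are known. The best constant $C_p$ is left open.
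\end{abstract}

\section{Introduction}

Adaptive processing of heavy-tailed data usually relies on an $M$-estimator of scatter \cite{Maronna,Tyler,Ollila}. One drawback of this choice is the loss of exact distribution theory. For Gaussian data the Sample Covariance Matrix (SCM) is Wishart, so the laws of its eigenvalue decomposition (EVD), and of the filters and tests derived from it, are available at every sample size \cite{James,Muirhead,RMB}.

Several works recover this theory approximately. In fixed dimension, scale-invariant functions of an $M$-estimator have the limit law obtained from a Wishart matrix with suitably adjusted degrees of freedom (DoF) \cite{Pascal,Mahot}. In high dimension, $M$-estimators are close in spectral norm to weighted or unweighted SCMs \cite{Couillet,Zhang,Romanov}. Dra\v{s}kovi\'c and Pascal \cite{DP} couple the estimator with the SCM of the Gaussian cores of the data, called the Gaussian-Core Wishart Equivalent (GCWE). Dra\v{s}kovi\'c, Breloy and Pascal \cite{DBP} extend this comparison to eigenvalues, eigenvectors and principal subspaces, and use it to apply Wishart formulas to robust PCA.

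The GCWE itself cannot be computed, since the cores are not observed. This raises the question studied here: \emph{can one compute from $n$ observations a matrix which, up to scale, has exactly the law of the GCWE of $m$ observations?} We fix $n$ in advance and allow no error in the law. Fisher information is compatible with $m\approx np/(p+1)$ for complex data and $m\approx np/(p+2)$ for real data. Both values turn out to be unattainable. We prove the following:
\begin{itemize}
\item For real data with a Student, $K$ or heavy-tailed generalized Gaussian distribution, no sample size suffices for any $m\ge2$. For complex data, $n\ge2m-1$ is necessary. Similar obstructions hold for a single principal subspace or a single ratio of eigenvalues.
\item For complex data with known eigenvectors, $n\ge2m-1$ is also sufficient.
\item For complex data with arbitrary unknown scatter and density generator, $n\ge C_pm$ is sufficient. This is the main result.
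\end{itemize}

The question is one of comparison of experiments in the sense of Blackwell \cite{Blackwell,Torgersen}. Exact comparisons are known for some location families \cite{Lehmann}. The closest work in method is that of Lou, Bresler and Pananjady \cite{LBP}, who obtain approximate, and sometimes exact, reductions from location models by first constructing a signed kernel. We also use a signed kernel, as a correction to a positive one. Bernoulli factories \cite{KO,NP} transform one law exactly into another, but consume a random and unbounded number of inputs. We use the factory of Nacu and Peres \cite{NP} in an intermediate step, and our obstructions rely, like their converse theorem, on complex values of the parameter. We know of no earlier work that settles the question above for any $m\ge2$.

Section \ref{sec:back} sets up the problem. Section \ref{sec:obs} gives the obstructions and Section \ref{sec:con} the construction. Section \ref{sec:ex} contains examples and Section \ref{sec:concl} concludes. The proofs are in the appendices.

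\textit{Notations} - $A^H$ is the conjugate transpose of $A$, $\|A\|_F$ its Frobenius norm, and $\ii=\sqrt{-1}$. The symbol $\eqd$ denotes equality in law. For Hermitian $A$, $\lambda_1(A)\ge\dots\ge\lambda_p(A)$ are the eigenvalues and $\Pi_r(A)$ is the projector onto the $r$ leading eigenvectors. For positive definite $A$ we put $[A]=A/(\det A)^{1/p}$. We set $\beta=1$ for real data and $\beta=2$ for complex data. Throughout, $p\ge2$, and complex powers are principal values.

\section{Background}\label{sec:back}

\subsection{Elliptical distributions and Gaussian cores}

Let $z_1,\dots,z_n$ be i.i.d.\ vectors of $\mathbb{R}^p$ or $\mathbb{C}^p$ with density
\begin{equation}\label{eq:pdf}
C_g\,(\det\Sigma)^{-\beta/2}\,g(z^H\Sigma^{-1}z),
\end{equation}
where $\Sigma$ is the positive definite scatter matrix and $g$ is the density generator. For $\beta=2$ these are the Complex Elliptically Symmetric (CES) distributions \cite{Ollila}. Each $z_i$ can be represented as a positive multiple of its core $x_i$, where the $x_i$ are i.i.d.\ centered Gaussian vectors with covariance $\Sigma$ \cite{DP}. We call the line spanned by $z_i$ its \emph{direction}. The law of the directions does not depend on $g$.

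\subsection{The GCWE}

Write
\[
S_m=\sum_{i=1}^m x_ix_i^H
\]
for a Wishart matrix with $m$ DoF and parameter $\Sigma$. The GCWE is $S_n/n$. The results of \cite{DBP} give the Gaussian limit of $\sqrt n$ times the difference between the EVD parameters of an $M$-estimator and those of $S_n/n$.

\subsection{Exact Wishart equivalents}

A \emph{statistic} is a measurable function of the sample and of independent auxiliary random variables. It may depend on $g$, but not on $\Sigma$. It is \emph{angular} if it depends on the sample only through the directions. A matrix statistic $W$ is \emph{affine equivariant} if replacing each $z_i$ by $Bz_i$, with $B$ invertible, replaces $W$ by a positive multiple of $BWB^H$. For a randomized statistic this refers to the conditional law given the sample.

We call a nonzero positive semidefinite statistic $W$ an \emph{Exact Wishart Equivalent} (EWE) with $m$ DoF if, for every $\Sigma$,
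\begin{equation}\label{eq:ewe}
\frac{W}{\tr W}\eqd\frac{S_m}{\tr S_m}.
\end{equation}
The eigenvectors, principal subspaces and eigenvalue ratios of $W$ then have jointly the Wishart law. The case $m=1$ is trivial, since one can take $W=z_1z_1^H$.

\section{Obstructions for the eigenvalue decomposition}\label{sec:obs}

An obstruction must exclude the Gaussian generator, for which the SCM is an EWE with $m=n$. We use the following condition.

\smallskip
\noindent\textbf{(H)} \textit{The generator $g$ extends holomorphically to $\{\re t>0\}$ and satisfies $|g(t)|\le G(|t|)$ there, where $G$ is nonincreasing and $\int_0^\infty G(t)\,t^{\beta p/2-1}dt<\infty$.}
\smallskip

Section \ref{sec:ex} checks (H) for the usual heavy-tailed models. Since the law of an angular statistic does not depend on $g$, the obstructions apply to angular statistics under any generator.

\begin{Thm}[Principal subspace and eigenvalues]\label{thm:obs}
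Assume (H), and let $1\le r<p$ and $m>r$.
\begin{enumerate}
\item Suppose that a statistic of $n$ observations has the law of $\Pi_r(S_m)$ for every diagonal $\Sigma$. Then the data are complex and
\[
n\ge2(m-r)+1 .
\]
\item Suppose that a statistic of $n$ observations has the law of $\lambda_{r+1}(S_m)/\lambda_r(S_m)$ for every diagonal $\Sigma$. Then $m=r+1$ if the data are real, and $n\ge2(m-r)-1$ if they are complex.
\end{enumerate}
In particular, an EWE with $m\ge2$ DoF requires complex data and $n\ge2m-1$.
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:obs}.
\end{IEEEproof}

\begin{Thm}[Known eigenvectors]\label{thm:diag}
Assume (H) and let $m\ge2$. A statistic satisfying \eqref{eq:ewe} for every diagonal $\Sigma$ exists if and only if the data are complex and $n\ge2m-1$.

This condition remains necessary if the statistic may abstain, with a probability less than one that can depend on $\Sigma$, and \eqref{eq:ewe} is required only conditionally on an answer being given.
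\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:diag}.
\end{IEEEproof}

\begin{remark}
\begin{itemize}
\item For $m=r$, the span of $r$ observations has the law of the Wishart principal subspace. For real data this trivial case is therefore the only one.
\item The normalization in \eqref{eq:ewe} cannot be removed. Under (H), no statistic has the law of $\tr S_m$ for every $\Sigma$, whatever $n$ and $m$ are. This is shown at the end of Appendix \ref{app:obs}.
\end{itemize}
\end{remark}

\section{Exact Wishart equivalents for complex data}\label{sec:con}

\begin{Thm}[Unknown scatter and generator]\label{thm:main}
For every $p\ge2$ there is a constant $C_p$ such that, for all $m\ge1$ and $n\ge C_pm$, a sample of $n$ CES observations admits an EWE with $m$ DoF. It can be chosen angular, affine equivariant, non-randomized, and the same for all generators $g$.
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:main}.
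\end{IEEEproof}

Let $m^*(n,p)$ be the largest number of DoF of an EWE. Under (H), Theorems \ref{thm:obs} and \ref{thm:main} give
\begin{equation}\label{eq:summary}
m^*(n,p)=1\quad\text{(real data)},\qquad
\Big\lfloor\frac n{C_p}\Big\rfloor\le m^*(n,p)\le\frac{n+1}2\quad\text{(complex data)}.
\end{equation}

\begin{remark}
\begin{itemize}
\item The construction uses one part of the sample to produce a matrix whose law is exponentially close to a Wishart law with $N\gg m$ DoF. A matrix beta variable then reduces the DoF to $m$. The remaining error in the density is a known function of $\Sigma$. We estimate it without bias from the other part of the sample and correct the sampling density accordingly. The difficulty is to make the correction so small, for \emph{every} value of the data, that the density stays nonnegative.
\item The role of the complex field can be seen in Lemma \ref{lem:pivot}. The characteristic functions computed there decay like $|\tau|^{3/2}e^{-\pi|\tau|}$, and the polynomial factor is what makes the correction bounded. For real data with $p=2$, the same statistic involves a Cauchy variable. Its characteristic function has modulus $1/\cosh(\pi\tau)$, with no such factor.
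\end{itemize}
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Generators satisfying (H)}

It suffices that $g$ be nonincreasing on $(0,\infty)$, holomorphic on $\{\re t>0\}$, and such that $|g(t)|\le Cg(c|t|)$ there.
\begin{itemize}
\item For Student's distribution with $d_0$ DoF, $g(t)=(1+\beta t/d_0)^{-(\beta p+d_0)/2}$. Use $|1+w|\ge(1+|w|)/\sqrt2$ for $\re w\ge0$.
\item For the generalized Gaussian distribution, $g(t)=e^{-t^s}$ with $0<s<1$. Use $\re t^s\ge\cos(\pi s/2)|t|^s$.
\item For the $K$-distribution, $g(t)=t^{b/2}K_b(c\sqrt t)$ with $K_b$ a modified Bessel function. Use $|K_b(w)|\le K_b(\re w)$ and $\re\sqrt t\ge\sqrt{|t|/2}$.
\end{itemize}

\subsection{Principal subspace}

Consider the setting of \cite{DBP}: complex Student data with $p=20$, $d_0=3$ and $r=5$. The asymptotic covariance of the principal subspace of Student's $M$-estimator is that of a Wishart matrix with $n(p+d_0/2)/(p+d_0/2+1)\approx0.956\,n$ DoF. By Theorem \ref{thm:obs}, no estimator has exactly the Wishart law of this subspace with more than $(n+9)/2$ DoF. The same bound holds for every finite $d_0$. In general, under (H), no estimator reproduces the law of the rank $r$ principal subspace of the GCWE itself once $n\ge2r$.

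\subsection{Eigenvalue tests and SNR loss}

Let $W$ be given by Theorem \ref{thm:main}, with $m\ge p$. Every test based on the eigenvalue ratios of $W$ has exactly its Gaussian level and its Gaussian power function, under every CES distribution. For a steering vector $v$ and a filter $w$, the SNR loss is
\[
\frac{|w^Hv|^2}{(w^H\Sigma w)(v^H\Sigma^{-1}v)} .
\]
For $w=W^{-1}v$ it follows exactly the $\mathrm{Beta}(m-p+2,p-1)$ law of \cite{RMB}. For the low-rank filter $w=(I-\Pi_r(W))v$ it has exactly the law obtained from $m$ Gaussian observations. For $M$-estimators, this last property is used in \cite{DBP} as an approximation.

\section{Conclusion}\label{sec:concl}

At a fixed sample size, scale-invariant Wishart theory can be transferred without error to complex elliptical data, and cannot be transferred to the usual real heavy-tailed models. In the complex case the attainable number of DoF grows linearly with $n$, with slope at most $1/2$.

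We have not closed the gap in \eqref{eq:summary}. Our constant $C_p$ is not explicit, and Theorem \ref{thm:diag} shows that diagonal scatter matrices cannot yield a better upper bound. Whether $m^*(n,p)/n\to1/2$ remains open. The estimator of Theorem \ref{thm:main} establishes existence, and we make no claim about its computational cost or its resistance to outliers.

\appendices

\section{Proof of Theorem \ref{thm:obs}}\label{app:obs}

We continue both models to complex values of $\Sigma^{-1}$ and compare their growth. Constants $c,C>0$ do not depend on the parameters $\eps$ and $L$ below.

\emph{Step 1: the elliptical model.} For $L>0$ and $k=(k_1,k_2)$ with $\re k_1,\re k_2>0$, put
\[
K=\diag(L^{-1}I_{r-1},\,k_1,\,k_2,\,LI_{p-r-1}).
\]
Let $f_{L,k}$ be the function \eqref{eq:pdf} with $\Sigma^{-1}=K$, and let $\Lambda(k)=\int|f_{L,k}(z)|\,dz$. Rescaling the coordinates shows that $\Lambda(k)$ does not depend on $L$, and depends only on the arguments of $k_1$ and $k_2$. For fixed $L$, (H) bounds $|f_{L,k}(z)|$ by a multiple of $G(\|z\|^2\min_j\re K_{jj})$, locally uniformly in $k$. Hence $\Lambda$ is locally bounded, and for measurable $h$ with $|h|\le1$ the function
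\begin{equation}\label{eq:FL}
F_L(k)=\int h(z_1,\dots,z_n)\prod_{i=1}^nf_{L,k}(z_i)\,dz_i
\end{equation}
is holomorphic, with $|F_L|\le\Lambda^n$.

Take $L=1$ and $k^\eps=(\eps+\ii,\eps-\ii)$, where $0<\eps<1/2$. Let $u$ be uniform on the unit sphere and $q=\beta p/2$. Polar coordinates and (H) give $\Lambda(k^\eps)\le C\,\E|u^HKu|^{-q}$. Put $s=1-|u_r|^2-|u_{r+1}|^2$ and $v=(|u_r|^2-|u_{r+1}|^2)/(1-s)$. Then
\[
u^HKu=\eps(1-s)+s+\ii(1-s)v .
\]
The real part is at least $\max(\eps,s)$, and the imaginary part has modulus at least $|v|-s$. So $|u^HKu|\ge(\eps+s+|v|)/4$. The variables $s$ and $v$ are independent, with $\Prob(s\le x)\le Cx^{\beta(p-2)/2}$. Also $\Prob(|v|\le x)\le x$, because $v$ has the uniform ($\beta=2$) or arcsine ($\beta=1$) law on $[-1,1]$. Therefore $\Prob(s+|v|\le x)\le Cx^{q-\beta+1}$, and
\[
\E(\eps+s+|v|)^{-q}=q\int_0^\infty\frac{\Prob(s+|v|\le x)}{(\eps+x)^{q+1}}\,dx\le1+C\int_0^1\frac{dx}{(\eps+x)^\beta}.
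\]
We conclude that
\begin{equation}\label{eq:source}
\Lambda(k^\eps)\le C\log(1/\eps)\quad(\beta=1),\qquad \Lambda(k^\eps)\le C/\eps\quad(\beta=2).
\end{equation}

\emph{Step 2: the $2\times2$ Wishart model.} Let $m'=m-r+1\ge2$ and $a=\beta m'/2$. For real $k$, let $S'$ be a $2\times2$ Wishart matrix with $m'$ DoF and parameter $\diag(1/k_1,1/k_2)$. Put
\[
\tau=\Pi_1(S')_{11}-\Pi_1(S')_{22},\qquad
\varrho=\frac{\lambda_1(S')-\lambda_2(S')}{\lambda_1(S')+\lambda_2(S')},
\]
so that $(S'_{11}-S'_{22})/\tr S'=\varrho\tau$. Let $\cE$ be the event $\{|\tau|\le\eps/(2a)\}$ in case 1, and $\{\varrho\le\eps/(2a)\}$ in case 2. Integrating the trace out of the Wishart density shows that $\cE$ has probability
\begin{equation}\label{eq:F}
F(k)=k_1^ak_2^a\;\E_0\Big[1_\cE\Big(\frac{k_1+k_2}2+\frac{k_1-k_2}2\,\varrho\tau\Big)^{-2a}\Big],
\end{equation}
where $\E_0$ and $\Prob_0$ refer to $k=(1,1)$. This expression is holomorphic for $\re k_1,\re k_2>0$.

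On $\cE$, the number $(\eps+\ii\varrho\tau)^{-2a}$ has argument in $[-1,1]$ and modulus at least $(2\eps)^{-2a}$. Thus $|F(k^\eps)|\ge c\,\eps^{-2a}\Prob_0(\cE)$. Under $\Prob_0$, $\tau$ has the law of $v$, and $\varrho$ has density proportional to $\varrho^\beta(1-\varrho^2)^{a-1-\beta/2}$. Hence
\begin{equation}\label{eq:target}
|F(k^\eps)|\ge c\,\eps^{1-\beta m'}\quad\text{(case 1)},\qquad
|F(k^\eps)|\ge c\,\eps^{\beta+1-\beta m'}\quad\text{(case 2)}.
\end{equation}

\emph{Step 3: comparison.} Fix real $k$ and take $\Sigma=K^{-1}$. We may write $S_m=DSD$, where $D=\diag(L^{1/2}I_{r-1},I_2,L^{-1/2}I_{p-r-1})$ and $S$ is the Wishart matrix for $L=1$. Within the leading block of $S$ of size $r+1$, take the Schur complement of the leading block of size $r-1$. It has the law of $S'$, and we denote it by $S'$. Block inversion gives, almost surely,
\[
(I+DSD)^{-1}\longrightarrow\diag\big(0_{r-1},\,(I_2+S')^{-1},\,I_{p-r-1}\big)\qquad(L\to\infty).
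\]
The eigenvalues of $S'$ are positive and distinct. Hence they are the limits of $\lambda_r(S_m)$ and $\lambda_{r+1}(S_m)$, and $\Pi_r(S_m)\to\diag(I_{r-1},\Pi_1(S'),0)$.

Let $Y$ be the statistic in the theorem. In \eqref{eq:FL}, let $h$ be the conditional probability, given the sample, that $|Y_{rr}-Y_{r+1,r+1}|\le\eps/(2a)$ in case 1, or that $(1-Y)/(1+Y)\le\eps/(2a)$ in case 2. Since $\tau$ and $\varrho$ have no atoms, $F_L(k)\to F(k)$ for every real $k$. By Montel's theorem a subsequence of $(F_L)$ converges locally uniformly, and by the identity theorem its limit is $F$. Therefore
\[
|F(k^\eps)|\le\Lambda(k^\eps)^n .
\]
Let $\eps\to0$ and use \eqref{eq:source} and \eqref{eq:target}. For $\beta=1$, case 1 is impossible and case 2 forces $m'=2$. For $\beta=2$, we get $2m'-1\le n$ in case 1 and $2m'-3\le n$ in case 2. This proves the theorem.

\emph{The scale.} Take $\Sigma^{-1}=e^{\ii\phi}I$ with $|\phi|<\pi/2$. By (H), the $L^1$ norm of \eqref{eq:pdf} is bounded in $\phi$. The continuation of the gamma density of $\tr S_m$ has $L^1$ norm $(\cos\phi)^{-\beta mp/2}$, which is unbounded. If a statistic had the law of $\tr S_m$, the bound following \eqref{eq:FL}, applied to all test functions of modulus at most one, would bound the second norm by the $n$th power of the first. This is a contradiction.

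\section{Proof of Theorem \ref{thm:diag}}\label{app:diag}

\emph{Sufficiency.} Let the data be complex, $n\ge2m-1$, and $\Sigma=\diag(\sigma_1,\dots,\sigma_p)$. The geometric means of the squared coordinates satisfy
\[
M_j:=\prod_{i=1}^n|z_{ij}|^{2/n}=s_0\,\sigma_j\prod_{i=1}^nE_{ij}^{1/n},
\]
where the $E_{ij}=|x_{ij}|^2/\sigma_j$ are i.i.d.\ standard exponential and the random factor $s_0$ does not depend on $j$. We use the classical L\'evy representation of the logarithm of a gamma variable (see, e.g., \cite{Gordon}): for imaginary $s$,
\[
\log\frac{\Gamma(b+s)}{\Gamma(b)}=s\psi(b)+\int_0^\infty(e^{-sx}-1+sx)\frac{e^{-bx}}{1-e^{-x}}\frac{dx}x ,
\]
where $\psi=\Gamma'/\Gamma$. It gives
\[
\log\frac{\Gamma(m+s)}{\Gamma(m)\Gamma(1+s/n)^n}=s\big(\psi(m)-\psi(1)\big)+\int_0^\infty(e^{-sx}-1+sx)\,\frac{\sum_{l=0}^{n-1}e^{-(m+l)x}-ne^{-nx}}{1-e^{-nx}}\,\frac{dx}x .
\]
By the inequality of arithmetic and geometric means, the sum is at least $ne^{-(m+(n-1)/2)x}\ge ne^{-nx}$. The L\'evy--Khintchine theorem therefore provides a positive variable $B$ with
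\[
\E B^s=\frac{\Gamma(m+s)}{\Gamma(m)\Gamma(1+s/n)^n}.
\]
Take independent copies $B_1,\dots,B_p$. The variables $B_j\prod_iE_{ij}^{1/n}$ are then i.i.d.\ $\mathrm{Gamma}(m)$. Let $X$ be the $p\times m$ matrix whose $j$th row is $(M_jB_j)^{1/2}$ times an independent uniform unit vector of $\mathbb{C}^m$. The columns of $X/\sqrt{s_0}$ are i.i.d.\ $\mathcal{CN}(0,\Sigma)$, so $W=XX^H$ satisfies \eqref{eq:ewe}.

\emph{Necessity, allowing abstention.} We use Appendix \ref{app:obs} with $r=L=1$ and $k=(e^\theta,e^{-\theta})$. By \eqref{eq:FL}, the probability $P(\theta)$ of giving an answer extends holomorphically to $|\im\theta|<\pi/2$ and is bounded on closed substrips.

Fix a real $x$ and $\eps\in(0,1/2)$, and let $\phi=\operatorname{arccot}\eps$. Multiply the leading $2\times2$ block of $W$ on both sides by $\diag(e^{x/2},e^{-x/2})$. For real $\theta$, the probability that an answer is given and that this matrix belongs to the event $\cE$ of case 1 is $P(\theta)F(e^{\theta-x},e^{x-\theta})$. This probability has the form \eqref{eq:FL}, and the identity extends to the strip. At $\theta=x+\ii\phi$ the argument of $F$ is a positive multiple of $k^\eps$, and $F$ is homogeneous of degree zero. So \eqref{eq:target} and conjugation symmetry give
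\[
|P(x\pm\ii\phi)|\le C\eps^{\beta m-1}\Lambda(k^\eps)^n\qquad\text{for all real }x .
\]
If $\beta=1$, or if $\beta=2$ and $n<2m-1$, the right side tends to zero with $\eps$ by \eqref{eq:source}. The three-lines theorem then gives $P(0)=0$, a contradiction.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix the data are complex, and $c,C>0$ denote constants that depend only on $p$ and may change from line to line. The statistics we construct are angular, so we may assume that the observations are Gaussian and that $\Sigma$ belongs to the set $\cP$ of Hermitian positive definite matrices of determinant one.

We equip $\cP$ with the distance $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$ and its Riemannian volume $dZ$. Both are invariant under inversion and under congruence by matrices whose determinant has modulus one. Moreover $e^{-d(A,B)}A\preceq B\preceq e^{d(A,B)}A$. For $\nu\ge p$, the law $\cW_{\nu,\Sigma}$ of $[S_\nu]$ has density
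\[
w_\nu(Z;\Sigma)=b_\nu\,(\tr\Sigma^{-1}Z)^{-\nu p}
\]
with respect to $dZ$, where $b_\nu$ is a constant. By invariance, for every function $h\ge0$ and every $Z$,
\begin{equation}\label{eq:swap}
\int w_\nu(Z;\Sigma)\,h(d(Z,\Sigma))\,d\Sigma=\int h(d(Z',I))\,\cW_{\nu,I}(dZ').
\end{equation}
Finally, $\delta_1(\Sigma),\dots,\delta_p(\Sigma)$ are the squared diagonal entries of the lower triangular Cholesky factor of $\Sigma$, and $dU$ is the Haar probability on the unitary group.

\subsection{Estimating the Cholesky ratios}

\begin{lemma}\label{lem:pivot}
For $i<j$ and $\ell=j-i+1$, there is a statistic $R_{ij}$ of at most $2p$ directions such that $R_{ij}\eqd\xi_\ell\,\delta_i(\Sigma)/\delta_j(\Sigma)$, where $\xi_\ell>0$ satisfies, for real $\tau$,
\begin{equation}\label{eq:cf}
\Phi_\ell(\tau):=\E\,\xi_\ell^{\ii\tau}=\Gamma(1+\ii\tau)^2\,\Gamma(1-\ii\tau)\,\frac{\Gamma(\ell+\ii\tau)}{\Gamma(\ell+2\ii\tau)} .
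\end{equation}
Consequently,
\begin{equation}\label{eq:cfbounds}
|\Phi_\ell(\tau)|\ge e^{-C\tau^2}\qquad\text{and}\qquad|\Phi_\ell(\tau)|\ge c\,(1+|\tau|)\,e^{-\pi|\tau|}.
\end{equation}
\end{lemma}

For $\ell=2$, \eqref{eq:cf} is a case of the Bernstein--Reznikov triple integral on the sphere \cite{CKOP}.

\begin{IEEEproof}
Keep only the first $j$ coordinates of the observations. Let $x$ be a nonzero linear combination of $i$ observations whose first $i-1$ coordinates vanish. Let $y$ be a nonzero row vector annihilating $j-1$ further observations. Almost surely both are unique up to a scalar, so
\[
R_{ij}=|x_iy_j|^2/|yx|^2
\]
is angular. Applying a lower triangular matrix $T$ to the data changes $x$ to $Tx$ and $y$ to $yT^{-1}$, and multiplies $R_{ij}$ by $|T_{ii}/T_{jj}|^2$. It thus suffices to treat $\Sigma=I$.

In that case $R_{ij}\eqd|u_1v_\ell|^2/|v^Tu|^2$, where $u$ is uniform on the unit sphere of $\mathbb{C}^\ell$ and $v\sim\mathcal{CN}(0,I_\ell)$ is independent of $u$. Given $u$, the variables $v_\ell$ and $v^Tu$ are standard complex Gaussian with squared correlation $|u_\ell|^2$. With $s=\ii\tau$, the Laguerre expansion of the joint law of their squared moduli \cite{Kibble} gives
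\[
\E\big[|v_\ell|^{2s}|v^Tu|^{-2s}\,\big|\,u\big]=\Gamma(1+s)\Gamma(1-s)\sum_{k\ge0}\frac{(-s)_k(s)_k}{k!^2}\,|u_\ell|^{2k}.
\]
The coefficients are $O(k^{-2})$, so we may integrate term by term, using $\E|u_1|^{2s}|u_\ell|^{2k}=\Gamma(\ell)\Gamma(1+s)k!/\Gamma(\ell+s+k)$. This yields
\[
\E R_{ij}^s=\Gamma(1+s)^2\,\Gamma(1-s)\,\frac{\Gamma(\ell)}{\Gamma(\ell+s)}\;{}_2F_1(-s,s;\ell+s;1).
\]
By Gauss's formula the last factor is $\Gamma(\ell+s)^2/(\Gamma(\ell+2s)\Gamma(\ell))$, which proves \eqref{eq:cf}. The function $\log|\Phi_\ell|$ is smooth and even, and vanishes at $0$. By Stirling's formula, $|\Phi_\ell(\tau)|$ is asymptotic to a positive multiple of $|\tau|^{3/2}e^{-\pi|\tau|}$. Both bounds follow.
\end{IEEEproof}

\subsection{Unbiased estimators that are uniformly small}

\begin{lemma}\label{lem:unb}
Fix $\eta>0$ and let $\nu$ be large enough, depending on $p$ and $\eta$. For real $\gamma\in L^1(\cP)$, put $f(\Sigma)=\int\gamma\,d\cW_{\nu,\Sigma}$. There is a real function $\cT f$ of at most $C(p,\eta)\nu$ directions such that $\E_\Sigma\,\cT f=f(\Sigma)$ for every $\Sigma$, and
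\begin{equation}\label{eq:sup}
\sup|\cT f|\le e^{\eta\nu}\|f\|_1+e^{-\nu}\|\gamma\|_1 .
\end{equation}
The map $\cT$ is linear. For a measurable family with $\int\|\gamma_W\|_1\,dW<\infty$, it satisfies $\int\cT f_W\,dW=\cT\int f_W\,dW$.
\end{lemma}

\begin{IEEEproof}
Let $\fa=\{t\in\mathbb{R}^p:\sum_jt_j=0\}$, with norm $|t|=\sum_j|t_j|$. Put
\[
\Delta_s(\Sigma)=\prod_j\delta_j(\Sigma)^{s_j},\qquad\rho_j=j-\frac{p+1}2,\qquad\varphi_\lambda(\Sigma)=\int\Delta_{\rho+\lambda}(U\Sigma U^H)\,dU .
\]
We use two standard facts about these spherical functions \cite[Ch.~IV, \S\S4, 5 and 7]{Helgason}, in the notation of \cite[Ch.~XIV]{FK}. The first is
\begin{equation}\label{eq:sym}
\varphi_\lambda(Z^{-1/2}\Sigma Z^{-1/2})=\int\Delta_{\rho+\lambda}(U\Sigma U^H)\,\Delta_{\rho-\lambda}(UZU^H)\,dU .
\end{equation}
It implies $\varphi_\lambda(Z^{-1})=\varphi_{-\lambda}(Z)$ and, with $\lambda=-\rho$, that $\int\Delta_{2\rho}(UZU^H)\,dU=1$. The second is the inversion formula. If $F$ is continuous, integrable and unitarily invariant, and $\widehat F(\lambda)=\int F\varphi_{-\lambda}\,d\Sigma$, then
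\begin{equation}\label{eq:inv}
F(\Sigma)=\int_\fa\widehat F(\ii t)\,\varphi_{\ii t}(\Sigma)\,J(\ii t)\,dt
\end{equation}
provided that $\widehat F(\ii t)J(\ii t)$ is integrable. Here $J(\lambda)$ is a constant multiple of $\prod_{i<j}(\lambda_i-\lambda_j)^2$.

\emph{Step 1: expansion of $f$.} Take $F(\Sigma)=w_\nu(I;\Sigma)$. The substitution $\Sigma=Z^{-1}$ and Bartlett's decomposition give
\[
\widehat F(\lambda)=\E_I\,\Delta_{\rho+\lambda}(S_\nu)=\prod_{j=1}^p\frac{\Gamma(\nu-j+1+\rho_j+\lambda_j)}{\Gamma(\nu-j+1)} .
\]
For $\re\lambda$ on the segment from $0$ to $-\rho$, this function is holomorphic and decays exponentially in $\im\lambda$, while $\varphi_\lambda(\Sigma)$ is entire and bounded for fixed $\Sigma$. We may therefore replace $\ii t$ by $\ii t-\rho$ in \eqref{eq:inv}. Put $\omega(t)=\widehat F(\ii t-\rho)$. By \eqref{eq:sym},
\begin{equation}\label{eq:wexp}
w_\nu(Z;\Sigma)=\iint\omega(t)\,\Delta_{\ii t}(U\Sigma U^H)\,\Delta_{2\rho-\ii t}(UZU^H)\,J(\ii t-\rho)\,dU\,dt .
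\end{equation}

For $h\in L^1(\cP)$, let $\widetilde h(t,U)=\int h(Z)\Delta_{2\rho-\ii t}(UZU^H)\,dZ$. Then $\int|\widetilde h(t,U)|\,dU\le\|h\|_1$. Write $UZU^H=TT^H$ with $T$ lower triangular, and substitute $U\Sigma U^H=T\Sigma'T^H$. Since $\Delta_s(T\Sigma'T^H)=\Delta_s(TT^H)\Delta_s(\Sigma')$, we get
\[
\int w_\nu(Z;\Sigma)\,\Delta_{2\rho-\ii t}(U\Sigma U^H)\,d\Sigma=\omega(t)\,\Delta_{2\rho-\ii t}(UZU^H).
\]
Hence $\widetilde f=\omega\widetilde\gamma$. Integrating \eqref{eq:wexp} against $\gamma$ gives
\begin{gather}
f(\Sigma)=\iint\widetilde f(t,U)\,\Delta_{\ii t}(U\Sigma U^H)\,J(\ii t-\rho)\,dU\,dt,\label{eq:fexp}\\
\int|\widetilde f(t,U)|\,dU\le\min\big(\|f\|_1,\ |\omega(t)|\,\|\gamma\|_1\big).\label{eq:fmin}
\end{gather}

For $|t|\ge\nu$ and any integer $1\le a\le\nu$,
\[
\frac{|\Gamma(a+\ii t_j)|}{\Gamma(a)}\le|\Gamma(1+\ii t_j)|\prod_{l=1}^{\nu-1}\Big(1+\frac{|t|}l\Big)\le C|t|\,e^{-\pi|t_j|/2}\,\frac{(2|t|)^{\nu-1}}{(\nu-1)!}.
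\]
Therefore
\begin{equation}\label{eq:omega}
|\omega(t)|\le e^{-\pi|t|/2}\,(C|t|/\nu)^{p\nu}\qquad(|t|\ge\nu).
\end{equation}

\emph{Step 2: estimating $\Delta_{\ii t}$.} For $t\ne0$ and $i<j$, let $t_{ij}=2(t_i^+t_j^--t_i^-t_j^+)/|t|$, where $t_i^\pm$ are the positive and negative parts of $t_i$. With $e_1,\dots,e_p$ the standard basis,
\[
t=\sum_{i<j}t_{ij}(e_i-e_j),\qquad\sum_{i<j}|t_{ij}|=\frac{|t|}2 .
\]
Let $R_{ij,l}$ be copies of $R_{ij}$ computed from disjoint groups of directions. For any positive integers $k_{ij}$, the statistic
\[
E_t=\prod_{i<j}\Big(\Phi_{j-i+1}(t_{ij}/k_{ij})^{-k_{ij}}\prod_{l=1}^{k_{ij}}R_{ij,l}^{\,\ii t_{ij}/k_{ij}}\Big)
\]
has mean $\Delta_{\ii t}(\Sigma)$, and its modulus does not depend on the data. We choose the $k_{ij}$ according to the size of $t$.

For large $|t|$, pick a pair maximizing $|t_{ij}|$, so that $|t_{ij}|\ge|t|/p^2$. Take $k_{ij}=(p+1)\nu$ for this pair and $k_{ij}=1$ for the others. The second bound in \eqref{eq:cfbounds} gives $|E_t|\le e^{\pi|t|/2}(C\nu/|t|)^{(p+1)\nu}$. The exponential factor cancels the one in \eqref{eq:omega}, so
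\[
|\omega(t)E_t|\le(C_1\nu/|t|)^\nu\qquad(|t|\ge\nu)
\]
for some $C_1=C_1(p)\ge1$. We use this choice when $|t|>e^2C_1\nu$.

For $|t|\le e^2C_1\nu$, take all $k_{ij}$ equal to $k$. The first bound in \eqref{eq:cfbounds} gives $|E_t|\le e^{C|t|^2/k}$. This is at most $e^{\eta\nu/2}$ when $k$ is a large enough multiple of $\nu$. A single sample $y$ of $C(p,\eta)\nu$ directions thus serves for all $t$.

\emph{Step 3: the estimator.} Define
\[
\cT f(y)=\re\iint\widetilde f(t,U)\,E_t(Uy)\,J(\ii t-\rho)\,dU\,dt ,
\]
where $Uy$ is the rotated sample, whose scatter is $U\Sigma U^H$. By \eqref{eq:fmin}, the integral of the modulus is at most
\[
e^{\eta\nu/2}\|f\|_1\int_{|t|\le e^2C_1\nu}|J(\ii t-\rho)|\,dt\;+\;e^{-2\nu}\|\gamma\|_1\int_{|t|>e^2C_1\nu}\Big(\frac{e^2C_1\nu}{|t|}\Big)^{\nu}|J(\ii t-\rho)|\,dt .
\]
For large $\nu$ both integrals are bounded by a fixed polynomial in $\nu$, which proves \eqref{eq:sup}. Unbiasedness follows from \eqref{eq:fexp} and Fubini's theorem. The last assertion also follows from Fubini's theorem, since $\|f_W\|_1\le\|\gamma_W\|_1$ by \eqref{eq:swap}.
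\end{IEEEproof}

\subsection{An exponentially accurate approximation}

\begin{lemma}\label{lem:approx}
For every large $N$ there is a randomized, affine equivariant statistic $V\in\cP$ of at most $CN$ directions whose law $Q_\Sigma$ satisfies
\begin{equation}\label{eq:approx}
\|Q_\Sigma-\cW_{N,\Sigma}\|_{\rm TV}\le e^{-cN},\qquad\int e^{b\,d(Z,\Sigma)}(Q_\Sigma+\cW_{N,\Sigma})(dZ)\le e^{Cb}\quad(1\le b\le cN).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a preliminary estimator.} Given $p+1$ observations, write $z_{p+1}=\sum_{i\le p}a_iz_i$ and let
\begin{equation}\label{eq:frame}
A_0=(a_1z_1,\dots,a_pz_p).
\end{equation}
Up to a scalar, this matrix depends only on the directions, and it becomes $BA_0$ when $B$ is applied to the data. So $T=[A_0A_0^H]$ is angular and equivariant.

Let $\Sigma=I$. The matrix $\log T$ is traceless and has a unitarily invariant law. By Cramer's rule, the $a_i$ are ratios of $p\times p$ minors of a Gaussian matrix $X$. Hence $\|\log T\|_F$ is bounded by a constant times the sum of $1$, $|\log\|X\|_F|$, and the absolute logarithms of the moduli of these minors. Each term has a finite exponential moment, so $\|\log T\|_F$ has one too, and $\E\log T=0$.

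Take independent copies $T_1,\dots,T_N$, and let $\Sigma_0\in\cP$ minimize $\frac1{2N}\sum_ld(\cdot,T_l)^2$. Since $\cP$ is complete, simply connected and nonpositively curved, this function has second derivative at least one along unit-speed geodesics \cite{Karcher}. Its gradient at $I$ is $-N^{-1}\sum_l\log T_l$. So $\Sigma_0$ is unique and equivariant, and $d(\Sigma_0,I)\le\|N^{-1}\sum_l\log T_l\|_F$. Bounding the moment generating function of each real coordinate and using equivariance, we get, for every $\Sigma$,
\begin{equation}\label{eq:pilot}
\E_\Sigma\,e^{\theta Nd(\Sigma_0,\Sigma)}\le2p^2e^{CN\theta^2}\qquad(0\le\theta\le c).
\end{equation}

\emph{Step 2: a sequential sampler near $I$.} Let $u$ be a unit vector and $v=u^H\Sigma^{-1}u$. Rotate the data by a unitary matrix whose last row is $u^H$. The rotated scatter has $\delta_p=1/v$ and determinant one. By Lemma \ref{lem:pivot}, with disjoint groups of directions,
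\[
\sum_{i<p}\log R_{ip}\eqd p\log v+\zeta ,
\]
where the law of $\zeta$ depends only on $p$. Its characteristic function decays exponentially, so its distribution function $F_\zeta$ is real analytic. Fix $x_0$ with $F_\zeta'(x_0)>0$. Comparing the sum with $x_0$ gives a coin with success probability $q=F_\zeta(x_0-p\log v)$. For a small $\eps_0>0$ and $|\log v|\le\eps_0$, the number $v-1/2$ lies in $(0,1)$ and is a real analytic function of $q$.

Nacu and Peres \cite[Theorem 2]{NP} prove the following. If $h$ is real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$, there is an algorithm that turns independent $q$-coins into an $h(q)$-coin for every $q$ in the interval, and the number of coins it uses has exponential tails. Thus, when $d(\Sigma,I)\le\eps_0$, we can toss coins with success probability $u^H\Sigma^{-1}u-1/2$ for any $u$.

We now use rejection sampling with Poisson thinning, as in \cite{BPR}. Draw $x\sim\mathcal{CN}(0,2I)$ and toss a Poisson number of these coins, with mean $\|x\|^2$ and $u=x/\|x\|$. Accept $x$ if there is no success, and start again otherwise. The acceptance probability given $x$ is $\exp(\|x\|^2/2-x^H\Sigma^{-1}x)$, so the accepted vector is exactly $\mathcal{CN}(0,\Sigma)$.

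At $\Sigma=I$, the number of directions used for one accepted vector has exponential tails, because this property is preserved by random sums \cite[Proposition 12]{NP}. Hence, for some integer $C_0$, producing $N$ vectors takes more than $C_0N$ directions with probability at most $e^{-2N}$. This event depends only on the first $C_0N$ directions and the auxiliary variables. The likelihood ratio of one direction $u$ under $\Sigma$ with respect to $I$ is $(u^H\Sigma^{-1}u)^{-p}\le e^{p\,d(\Sigma,I)}$. So the event has probability at most $e^{-N}$ whenever
\[
d(\Sigma,I)\le\eps_1:=\min\big(\eps_0,\,1/(pC_0)\big).
\]

\emph{Step 3: truncation.} Put $A=\Sigma_0^{1/2}U$, with $U$ Haar distributed. Apply $A^{-1}$ to $C_0N$ fresh directions and run the sampler on them. If it produces $x_1,\dots,x_N$, and $Z=[A\sum_lx_lx_l^HA^H]$ satisfies $d(Z,\Sigma_0)\le2$, set $V=Z$. Otherwise set $V=\Sigma_0$. This statistic is equivariant, because $A$ is uniform among the matrices with $AA^H=\Sigma_0$.

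By \eqref{eq:pilot}, $d(\Sigma_0,\Sigma)\le\eps_1$ except with probability $e^{-cN}$. Given such a $\Sigma_0$, the sampler without truncation produces $Z\sim\cW_{N,\Sigma}$. Then $V=Z$ unless the directions run out or $d(Z,\Sigma)>1$. The latter event has probability at most $e^{-cN}$, by Chernoff's bound for the entries of a Wishart matrix. This proves the first inequality in \eqref{eq:approx}.

Since $d(V,\Sigma_0)\le2$, \eqref{eq:pilot} gives $\E e^{cNd(V,\Sigma)}\le e^{CN}$. For the Wishart law, note that $d(Z,I)\le p^2\log\tr Z$ and $\tr Z\ge1$ on $\cP$. Also $b_N\le C^N$, as one sees by integrating $w_N(\cdot\,;I)$ over $\{\tr Z\le2p\}$. Thus, for $N\ge2p$,
\[
\int e^{Nd(Z,I)/(2p)}\,\cW_{N,I}(dZ)\le b_N\int(\tr Z)^{-Np/2}\,dZ\le b_N/b_p\le e^{CN}.
\]
Jensen's inequality now gives the second inequality in \eqref{eq:approx}.
\end{IEEEproof}

\subsection{Removing the error}

Suppose first that $m\ge p$. Let $N=Mm$, where the integer $M$ will be chosen large depending only on $p$. The constants $c,C$ below do not depend on $M$. Take $V$ and $Q_\Sigma$ from Lemma \ref{lem:approx}.

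\emph{Step 1: reducing the DoF.} The matrix $B=S_N^{-1/2}S_mS_N^{-1/2}$ is independent of $S_N$. It has the complex matrix beta density, proportional to $(\det B)^{m-p}\det(I-B)^{N-m-p}$ on $0\prec B\prec I$ \cite{Khatri}. For $Z\in\cP$, let $\kappa(W;Z)$ be the density of $[Z^{1/2}BZ^{1/2}]$ with respect to $dW$. Then
\begin{equation}\label{eq:thin}
\int\kappa(W;Z)\,\cW_{N,\Sigma}(dZ)=w_m(W;\Sigma).
\end{equation}
Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $Z^{-1}W$. Integrating out the scale of $B$ gives
\[
\kappa(W;Z)=\mathrm{const}\cdot\int_0^\infty s^{mp-1}\prod_{j=1}^p(1-s\mu_j)_+^{N-m-p}\,ds .
\]
The integral is nonincreasing in each $\mu_j$ and homogeneous of degree $-mp$. Replacing $Z$ by $Z'$ multiplies each $\mu_j$ by at most $e^{d(Z,Z')}$. Therefore
\begin{equation}\label{eq:lip}
\kappa(W;Z)\le e^{mp\,d(Z,Z')}\,\kappa(W;Z')\qquad\text{for all }W,Z,Z'\in\cP .
\end{equation}

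If we drew $W$ from $\kappa(\cdot\,;V)$, its density would differ from $w_m(W;\Sigma)$ by
\[
D(W;\Sigma)=\int\kappa(W;Z)\,(\cW_{N,\Sigma}-Q_\Sigma)(dZ).
\]
Clearly $\int D(W;\Sigma)\,dW=0$. By \eqref{eq:lip}, the Cauchy--Schwarz inequality and \eqref{eq:approx} with $b=2mp$,
\begin{equation}\label{eq:D}
|D(W;\Sigma)|\le e^{-c_2N+Cm}\,\kappa(W;\Sigma)
\end{equation}
for some $c_2=c_2(p)>0$.

\emph{Step 2: localizing the error near $V$.} Let $\chi(\Sigma;V)=\cW_{N,\Sigma}\{Z:d(Z,V)\le1\}$. By equivariance, $\alpha=\int\chi(\Sigma;V)\,Q_\Sigma(dV)$ does not depend on $\Sigma$. Both $\cW_{N,\Sigma}$ and $Q_\Sigma$ concentrate at $\Sigma$ as $N\to\infty$, so $\alpha\ge1/2$ for large $M$. Define
\[
f_{W,V}(\Sigma)=D(W;\Sigma)\,\chi(\Sigma;V)/\alpha .
\]
This function is invariant under simultaneous congruence of $W$, $V$ and $\Sigma$, and
\begin{equation}\label{eq:fprop}
\int f_{W,V}(\Sigma)\,dW=0,\qquad\int f_{W,V}(\Sigma)\,Q_\Sigma(dV)=D(W;\Sigma).
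\end{equation}
By \eqref{eq:lip}, \eqref{eq:swap} and \eqref{eq:approx},
\begin{equation}\label{eq:loc}
\int\kappa(W;\Sigma)\chi(\Sigma;I)\,d\Sigma\le\kappa(W;I)\int_{d(Z,I)\le1}\int e^{mp(1+d(Z,\Sigma))}w_N(Z;\Sigma)\,d\Sigma\,dZ\le e^{Cm}\kappa(W;I).
\end{equation}
Together with \eqref{eq:D}, this gives
\begin{equation}\label{eq:f1}
\|f_{W,I}\|_1\le e^{-c_2N+Cm}\,\kappa(W;I).
\end{equation}

\emph{Step 3: estimating the error.} We check that Lemma \ref{lem:unb} applies to $f_{W,I}$, with $\nu=C_2N$ for an integer $C_2=C_2(p)$. Let $X$ be a $p\times\nu$ matrix with i.i.d.\ $\mathcal{CN}(0,\Sigma)$ columns. From three disjoint groups of columns, form $Z,Z'\sim\cW_{N,\Sigma}$ and $V'\sim Q_\Sigma$. The variable
\[
H_W(X)=\big(\kappa(W;Z)-\kappa(W;V')\big)\,1\{d(Z',I)\le1\}/\alpha
\]
has mean $f_{W,I}(\Sigma)$, and it does not change when $X$ is multiplied by a positive scalar. For every $\Sigma$ we have $X=S_\nu^{1/2}\Theta$, where $\Theta$ is independent of $S_\nu=XX^H$ and uniform among the $p\times\nu$ matrices with orthonormal rows. Put $\gamma_W(Y)=\E H_W(Y^{1/2}\Theta)$, averaging over $\Theta$ and the auxiliary variables of $V'$. This function does not involve $\Sigma$, and $f_{W,I}(\Sigma)=\int\gamma_W\,d\cW_{\nu,\Sigma}$.

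By \eqref{eq:lip} and \eqref{eq:approx}, $\E_\Sigma|H_W|\le e^{Cm}\kappa(W;\Sigma)\chi(\Sigma;I)$. Hence \eqref{eq:swap} and \eqref{eq:loc} give
\begin{equation}\label{eq:g1}
\|\gamma_W\|_1=\iint|\gamma_W|\,d\cW_{\nu,\Sigma}\,d\Sigma\le\int\E_\Sigma|H_W|\,d\Sigma\le e^{Cm}\kappa(W;I).
\end{equation}
Apply Lemma \ref{lem:unb} with $\eta=c_2/(2C_2)$. By \eqref{eq:f1} and \eqref{eq:g1}, for all $W$,
\[
\sup|\cT f_{W,I}|\le\big(e^{-c_2Mm/2}+e^{-C_2Mm}\big)e^{Cm}\,\kappa(W;I)\le\kappa(W;I),
\]
once $M$ is large enough. We fix such an $M$. Moreover $\int\cT f_{W,I}\,dW=0$, by \eqref{eq:fprop}, \eqref{eq:g1} and the last assertion of the lemma. Thus, for every value $y$ of the directions,
\begin{equation}\label{eq:kernel}
W\longmapsto\kappa(W;I)+\cT f_{W,I}(y)
\end{equation}
is a probability density on $\cP$.

\emph{Step 4: the exact equivalent.} Compute $V$, and put $A=V^{1/2}U$ with a new Haar matrix $U$. Apply $A^{-1}$ to $C(p,\eta)\nu$ fresh directions to obtain $y$. Draw $W_0$ from \eqref{eq:kernel} and output $W=AW_0A^H$. This statistic is angular and equivariant, and it uses at most $C_pm$ observations.

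Given $A$, the sample $y$ has scatter $A^{-1}\Sigma A^{-H}$. By unbiasedness and invariance, the conditional density of the output is $\kappa(W;V)+f_{W,V}(\Sigma)$. Averaging over $V$ and using \eqref{eq:fprop} and \eqref{eq:thin}, we find that its density is
\[
\int\kappa(W;V)\,Q_\Sigma(dV)+D(W;\Sigma)=w_m(W;\Sigma).
\]
So $W\eqd[S_m]$ for every $\Sigma$, which implies \eqref{eq:ewe}.

If $m<p$, construct $W$ with $p$ DoF and output $W^{1/2}\Pi W^{1/2}$, where $\Pi$ is an independent uniform projector of rank $m$. The factorization $X=S_p^{1/2}\Theta$ shows that this is an EWE with $m$ DoF.

\emph{Step 5: removing the randomization.} Write the statistic as $\Psi(z,\upsilon)$, where $z$ is the sample and $\upsilon$ is uniform on $[0,1]$. Take $p+2$ further observations, and write $z'_{p+1}=\sum_{i\le p}a'_iz'_i$ and $z'_{p+2}=\sum_{i\le p}b'_iz'_i$. The cross-ratio $|a'_1b'_2/(a'_2b'_1)|$ depends only on the directions and is invariant under invertible linear maps. Its law is continuous and does not depend on $\Sigma$, so its probability integral transform can serve as $\upsilon$.

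With $A_0$ as in \eqref{eq:frame}, the matrix $A_0\Psi(A_0^{-1}z,\upsilon)A_0^H$, divided by its trace, is a non-randomized, angular, affine equivariant statistic. Since $\Psi$ is equivariant in conditional law, this statistic has the same law as $\Psi(z,\upsilon)/\tr\Psi(z,\upsilon)$. Enlarging $C_p$ completes the proof.

\end{document}
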